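# On the Number of Bits per Weight Needed by Neural Networks with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract** - This paper determines, up to constant factors, how many bits per input weight a network with one hidden layer needs in order to be a universal approximator in high dimension. The width is unlimited, and the thresholds and output weights are real. The task is to approximate every 1-Lipschitz function on the Euclidean unit ball of $\mathbf R^n$ with uniform error $\varepsilon$, where $n$ is large, $1/n\le\varepsilon\le\varepsilon_0$ and $\varepsilon_0$ is a small constant. With the best possible table of weight values, the answer is $\Theta(\log\log n+\log(1/\varepsilon))$ bits. The lower bound holds for all locally bounded Borel activation functions, even if each neuron has its own table. Thus no fixed word length suffices in all dimensions. With integer weights the answer is $\Theta(\log n)$ bits. With a second hidden layer, the precision need not depend on $n$ at all. For classification problems in the ball with class distance $d$, a solution with one hidden layer and real thresholds exists with integer weights of size $O((\log n)/d)$. A constant noise margin, however, can require integer weights of size $n^{1/4-o(1)}$, even for constant $d$.

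**Keywords** - neural networks, limited precision, integer weights, number of bits, number of layers, universal approximation.

## 1. Introduction

The word length of the weights is one of the first things fixed in a neural hardware design. Short words save memory and arithmetic, and the designer hopes to recover any loss by adding neurons or layers. It is therefore important to know which losses can be recovered in this way.

[Draghici, 1997] asked what precision guarantees that a solution exists, and whether extra layers make up for a lack of precision, as experiments of Khan had suggested. It proposed that integer weights in $[-p,p]$ handle all problems with class distance $1/p$, whatever the dimension. This line of work continued in [Draghici, 2002]. Deep networks are now known to be universal with very few weight values [Ding, 2019; Güntürk, 2021], and exchanges between size, depth and precision are studied in [Gonon, 2022; Ou, 2024; Soltanalian, 2026]. [Yayla, 2021] shows that weights $\pm1$ with real thresholds give universality with two hidden layers, but not with one. More generally, one hidden layer with finitely many weight vectors cannot reach *arbitrarily small* error [Lin, 1993; Maiorov, 1999].

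These results leave the designer's question open. Suppose that the accuracy is fixed and the number of inputs grows. Does a fixed word length suffice, if the hidden layer may be as wide as we like? Counting suggests that it might: the unit ball has only $(C/\varepsilon)^n$ distinguishable points, and $q$ weight values provide $q^n$ weight vectors. For the mean square error under the uniform distribution on a cube, a fixed word length does suffice, by the trigonometric approximation used in [Hsu, 2021].

We show that for the uniform error on the ball it does not, and we find the right order of growth. For 1-Lipschitz functions and a fixed, sufficiently small error, the number of bits per input weight is as follows.

| Network of unlimited width | Necessary | Sufficient |
|---|---|---|
| One hidden layer, integer weights | $(\frac14-o(1))\log_2 n$ | $\frac12\log_2n+O(1)$ |
| One hidden layer, best table of values | $\log_2\log n-O(1)$ | $4\log_2\log n+O(1)$ |
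| Two hidden layers | | $O(1)$ |

Section 2 proves the lower bounds. Section 3 gives the constructions and the main result, Proposition 6.

## 2. Theoretical considerations regarding the limits of one hidden layer

Let $B$ be the closed unit ball of $\mathbf R^n$, $n\ge2$, for the Euclidean norm $|\cdot|$. The letters $c,C$ denote positive absolute constants which may change from line to line. Unless stated otherwise, a *network* is a finite sum

$$F(x)=\sum_l g_l(a_l\cdot x),$$

where each $g_l:\mathbf R\to\mathbf R$ is locally bounded and Borel. The function $g_l$ absorbs the gain, threshold, activation and output weight of neuron $l$.

The network has *range $p$* if all coordinates of all $a_l$ are integers in $[-p,p]$. It is *$q$-valued* if each $a_l$ has at most $q$ distinct coordinates, which may be any real numbers and may depend on $l$. Every $b$-bit format, including floating point and powers of two, gives $2^b$-valued networks.

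A *problem with class distance $d$* is a pair of nonempty compact sets $X_+,X_-\subset B$ at distance at least $d$. A network *solves* it if $\pm F>0$ on $X_\pm$. Its *margin* is then

$$\inf_{X_+\cup X_-}|F|\ \Big/\ \sup_B|F|.$$

This is the tolerated output noise as a fraction of full scale. The function

$$x\mapsto\max\{-d/2,\ d/2-\operatorname{dist}(x,X_+)\}\tag{1}$$

is 1-Lipschitz and equals $\pm d/2$ on $X_\pm$. Any network within $d/4$ of it solves the problem with margin at least $1/3$.

We begin with the case of two hidden layers. On the ball, the claim of [Draghici, 1997] is correct up to a constant, for an elementary reason.

**Proposition 1**

*Let $p\ge3\lceil2/d\rceil$. Consider two hidden layers of threshold units whose weights and thresholds are integers in $[-p,p]$, followed by a real linear output. Such networks solve every problem with class distance $d$ with margin 1, and approximate every 1-Lipschitz function on $B$ within $d$.*

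**Proof**

Let $x,y\in B$ with $|x-y|\ge d$, and let $\sigma$ be uniform in $\{\pm1\}^n$. By the Paley-Zygmund inequality, $|\sigma\cdot(x-y)|>d/2$ with probability at least $3/16$. By Chebyshev's inequality, $|\sigma\cdot x|\ge3$ with probability at most $1/9$. Hence some $a=\lceil2/d\rceil\sigma$ has $|a\cdot x|<p$ and $|a\cdot(x-y)|>1$. An integer in $[-p,p]$ then lies strictly between $a\cdot x$ and $a\cdot y$.

Put all permitted units in the first layer. Points giving the same output string are at distance less than $d$. One second layer unit with weights $\pm1$ recognizes each string, its threshold being supplied by copies of a constant first layer unit. The output assigns a suitable value to each string. QED.

The lower bounds use inputs whose coordinates have band-limited densities. Define the probability density

$$\varphi(t)=\text{const}\cdot\prod_{j\ge1}\left(\frac{\sin(t/4j^2)}{t/4j^2}\right)^2 .$$

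The $j$-th factor is the Fourier transform of a triangular density on $[-1/2j^2,1/2j^2]$, and $\sum_j1/2j^2<1$. Therefore $\hat\varphi(\xi)=\int\varphi(t)e^{-i\xi t}dt$ satisfies

$$0\le\hat\varphi\le1,\qquad \hat\varphi(\xi)=0\ \text{ for }|\xi|\ge1.\tag{2}$$

In particular $\varphi\le1$. Each factor with $j\le\sqrt{|t|/4e}$ is at most $e^{-2}$, so $\varphi(t)\le Ce^{-\sqrt{|t|/e}}$. A variable $\tau$ with density $\varphi$ thus satisfies

$$\Pr(|\tau|>T)\le Ce^{-\sqrt T/2}.\tag{3}$$

Put $\varphi_\beta(t)=\beta\varphi(\beta t)$. If $\omega\ge\beta$, then (2) shows that $\varphi_\beta(t)(1\pm\cos\omega t)$ is a probability density under which $\cos\omega t$ has mean $\pm1/2$.

Fix $c_0=\min\{1,\,1/(256\,\mathbf E\tau^2)\}$. We call $T,\beta_1,\dots,\beta_n$ *admissible* if

$$T\ge1,\qquad T^3\le\beta_i\le n,\qquad\sum_i\beta_i^{-2}\le c_0 .$$

**Lemma 1**

*For admissible parameters, let $x$ have independent coordinates with densities at most $2\varphi_{\beta_i}$. Then $\Pr(|x|>1/8)\le Cne^{-\sqrt T/2}$.*

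**Proof**

By (3), we have $|x_i|\le T/\beta_i$ for all $i$, except with probability $Cne^{-\sqrt T/2}$. The variables $x_i^2\,\mathbf 1[|x_i|\le T/\beta_i]$ have total mean at most $2c_0\mathbf E\tau^2\le1/128$. Their squared ranges sum to $T^4\sum\beta_i^{-4}\le T^{-2}$. By Hoeffding's inequality, their sum exceeds $1/64$ with probability at most $e^{-cT^2}$. QED.

The Fourier transform of a neuron is supported on a line. As in [Eldan, 2016], we test the network against a function whose spectrum misses these lines. The difficulty is that such a test function has unbounded support, while we control only the sum of the neurons, and only inside the ball. The next lemma deals with this.

**Lemma 2**

*Take admissible parameters, a set $I$ of $m\ge1$ coordinates and numbers $\omega_i\ge0$ for $i\in I$. Let $K(x)=\prod_iK_i(x_i)$, where $K_i(t)=\varphi_{\beta_i}(t)\cos\omega_it$ for $i\in I$, and $K_i$ is a probability density at most $2\varphi_{\beta_i}$ for $i\notin I$. Let $w_1,\dots,w_N\in\mathbf R^I$ satisfy:*

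*(a) $T\sum_l|w_l|\le1/8$;*

*(b) $|w_l\cdot\xi|\ge1$ for all $l$, whenever $\big||\xi_i|-\omega_i\big|\le\beta_i$ for all $i\in I$.*

*Let $F$ be a network with $|F|\le1$ on $\frac12B$, each of whose weight vectors is orthogonal to some $w_l$. Then*

$$\Big|\int_{\frac12B}FK\,dx\Big|\le CNn^me^{-\sqrt T/4}.$$

**Proof**

Put $\eta=2\Pr(|\tau|>T)$. The integral is at most 1 in absolute value, so by (3) we may assume that $N\eta\le1$.

Write $x=(y,z)$ with $y\in\mathbf R^I$, and let $K_I(y)=\prod_{i\in I}K_i(y_i)$. Then $\|K_I\|_1\le1$ and $|K_I|\le n^m$. By Lemma 1, the integral of $|K|$ over $|x|>1/8$ is at most $\theta=Cne^{-\sqrt T/2}$. At a cost of $\theta$, we may therefore restrict the integral to $|y|\le1/4$, $|z|\le1/8$.

Fix such a $z$. Let $G(y)=F(y,z)$ and $G_0=G\cdot\mathbf 1[|y|\le1/4]$, so that $\|G_0\|_2\le1$. It remains to bound $\langle G_0,K_I\rangle$.

Let $\tau'$ be $\tau$ conditioned on $|\tau|\le T$. Define the commuting operators

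$$M_lH(y)=\mathbf E\,H(y+\tau'w_l),\qquad D=\prod_{l=1}^N(1-M_l).$$

Each neuron is fixed by some $M_l$, so $DG=0$. By (a), the value $DG(y)$ involves only points within $1/8$ of $y$. Hence

$$DG_0(y)=0\quad\text{for }|y|\le1/8 .$$

The Fourier multiplier of $M_l$ is real and lies within $\eta$ of $\hat\varphi(w_l\cdot\xi)\in[0,1]$. So $D$ is self-adjoint on $L^2$, with norm at most $(1+\eta)^N\le e$. On the support of $\hat K_I$, all the numbers $\hat\varphi(w_l\cdot\xi)$ vanish, by (b) and (2). There the multiplier of $D$ is within $(1+\eta)^N-1\le2N\eta$ of 1. It follows that

$$
\begin{aligned}
|\langle G_0,K_I\rangle|&\le|\langle DG_0,K_I\rangle|+|\langle G_0,K_I-DK_I\rangle|\\
&\le e\,\big\|K_I\mathbf 1[|y|>1/8]\big\|_2+2N\eta\|K_I\|_2\\
&\le e\,(n^m\theta)^{1/2}+2N\eta\,n^{m/2}.
\end{aligned}
$$

Together with (3), this gives the stated bound. QED.

We now divide the inputs into blocks, each carrying one bit in its own frequency band. A network can respond jointly to $q+1$ of these bits only if some neuron gives different weights to $q+1$ inputs.

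**Proposition 2**

*Let $n$ be sufficiently large and $1\le q\le n^{1/100}$. There is a problem with class distance*

$$d=c\min\{1,(\log n)/q\}$$

*such that every $q$-valued network solving it has margin at most $\exp(-n^{1/100})$. Consequently, some 1-Lipschitz function on $B$ is not approximated within $d/4$ by any $q$-valued network.*

**Proof**

*The bands.* Put $k=40q$, $L=\lfloor\frac14\log_2n\rfloor$ and $r=\lceil k/L\rceil$. Assign to the indices $j=1,\dots,k$ distinct pairs of integers $(l,u)$ with $0\le l<L$ and $0\le u<r$. Set

$$\alpha_j=2^ln^{1/4}\le\sqrt n,\qquad\lambda_j=4(r+u)\alpha_j\le8r\alpha_j .$$

For a given $l$, the intervals $[\lambda_j-\alpha_j,\lambda_j+\alpha_j]$ are at least $2\alpha_j$ apart and lie in $[(4r-1)\alpha_j,(8r-3)\alpha_j]$. Those for $l+1$ begin at $(8r-2)\alpha_j$ or later. Thus any two of the $k$ intervals are at least $n^{1/4}$ apart.

Choose disjoint blocks of coordinates $I_1,\dots,I_k$ of sizes $n_j=\lfloor c_0\alpha_j^2/2k\rfloor$. The sizes sum to at most $n$. For large $n$ we have $n_j\ge c_0\alpha_j^2/4k\ge n^{2/5}$. Put $\beta_i=\alpha_j$ for $i\in I_j$, put $\beta_i=n$ outside the blocks, and let $T=n^{1/20}$. These parameters are admissible.

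For $\sigma\in\{\pm1\}^k$, let $\nu_\sigma$ be the product measure whose coordinates have density $\varphi_{\alpha_j}(t)(1+\sigma_j\cos\lambda_jt)$ in block $j$, and density $\varphi_n$ outside the blocks. Define

$$S_j(x)=\frac1{n_j}\sum_{i\in I_j}\cos\lambda_jx_i,\qquad X_\sigma=\{x\in B:\ |S_j(x)-\sigma_j/2|\le1/8\text{ for all }j\}.$$

Lemma 1 and Hoeffding's inequality give

$$\nu_\sigma(X_\sigma\cap\tfrac12B)\ge1-\zeta,\qquad\text{where }\zeta=\exp(-n^{1/40}/5).\tag{4}$$

*The classes.* A Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}$ points. A greedy choice therefore gives at least $e^{5q}$ words in $\{\pm1\}^k$ at mutual distance at least $k/4$. The number of monomials $\prod_{j\in U}\sigma_j$ with $|U|\le q$ is at most $(40e)^q<e^{5q}$. Hence some nonzero signed measure on these words annihilates all such monomials, including the constant.

Normalize its positive and negative parts to probability measures $\pi_+$ and $\pi_-$. They have disjoint supports and agree on all polynomials of degree at most $q$. Let $X_\pm$ be the union of the sets $X_\sigma$ over the support of $\pi_\pm$.

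The function $S_j$ depends only on block $j$ and has Lipschitz constant at most $\lambda_j/\sqrt{n_j}\le Cr\sqrt k$. Since the blocks are disjoint, the map $S=(S_1,\dots,S_k)$ has the same Lipschitz bound. If $x\in X_+$ and $y\in X_-$, then $|S(x)-S(y)|\ge\frac34\sqrt{k/4}$. The class distance is therefore at least $c/r$, which is of the required size.

*The margin.* Let $F$ be $q$-valued with $\sup_B|F|=1$. Expand

$$\Psi(\sigma)=\int_{\frac12B}F\,d\nu_\sigma=\sum_U\Psi_U\prod_{j\in U}\sigma_j .$$

Let $\nu_j^\pm$ be the two laws of block $j$. The coefficient $\Psi_U$ is obtained by integrating against $(\nu_j^+-\nu_j^-)/2$ in the blocks $j\in U$, and against $(\nu_j^++\nu_j^-)/2$ in the other blocks.

Suppose that $|U|>q$, and select $q+1$ blocks of $U$. In each of them, pass from $\nu_j^-$ to $\nu_j^+$ one coordinate at a time. This writes $(\nu_j^+-\nu_j^-)/2$ as a sum of $n_j$ products, each with one factor $\varphi_{\alpha_j}(t)\cos\lambda_jt$ and all other factors probability densities. The unselected blocks give a combination of product probability measures whose coefficients have absolute sum 1. Thus $|\Psi_U|$ is at most $n^{q+1}$ times the largest of a family of integrals of the form in Lemma 2. In each of these, $I$ contains one coordinate from each selected block.

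Take the vectors $(e_i-e_{i'})/n^{1/4}$, for the pairs $i<i'$ in $I$, as the $w_l$. There are at most $q^2$ of them, so (a) holds for large $n$. The separation of the bands gives (b). Every weight vector of $F$ has two equal coordinates in $I$, so it is orthogonal to some $w_l$. Lemma 2 now gives

$$|\Psi_U|\le Cq^2n^{2q+2}\exp(-n^{1/40}/4).$$

The terms with $|U|\le q$ have the same mean under $\pi_+$ and $\pi_-$. There are at most $2^{40q}$ other terms, and $q\le n^{1/100}$. For large $n$ we conclude that

$$\mathbf E_{\pi_+}\Psi-\mathbf E_{\pi_-}\Psi\le\zeta .$$

If $F$ solves the problem with margin $\gamma$, then (4) shows that the left side is at least $2\gamma-4\zeta$. Hence $\gamma\le3\zeta\le\exp(-n^{1/100})$. The last assertion follows by using the function (1). QED.

Integer weights have a further limitation: the ratio of two nonzero weights is at most $p$. This matters when one large input must be combined with many small ones, as in

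$$f_*(x)=x_1\,\frac{|x_2|+\dots+|x_n|}{\sqrt n}.$$

On $B$ we have $|f_*|\le1/2$, and $|\nabla f_*(x)|\le|x|$ almost everywhere, so $f_*$ is 1-Lipschitz.

**Proposition 3**

*There are absolute constants $\varepsilon_1,d_1>0$ such that the following holds for all sufficiently large $n$ and all $p\le n^{1/4}/\log^3n$.*

*(i) No network of range $p$ approximates $f_*$ on $B$ within $\varepsilon_1$.*

*(ii) There is a problem with class distance $d_1$ such that every network of range $p$ solving it has margin at most $\exp(-\frac16\log^2n)$.*

**Proof**

Put $T=\log^4n$, $\beta_1=T^3$, and $\beta_i=\beta=\sqrt{2n/c_0}$ for $i\ge2$. These parameters are admissible for large $n$. Let $\nu^\pm$ be the product measure with density $\varphi_{\beta_1}$ in the first coordinate and $\varphi_\beta(t)(1\pm\cos3\beta t)$ in the others.

Let $F$ have range $p$, with $|F|\le1$ on $B$, and set

$$G(x)=\tfrac12\big(F(x+e_1/2)-F(x-e_1/2)\big).$$

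Then $|G|\le1$ on $\frac12B$. The neurons whose first weight is zero cancel, so $G$ is a network of range $p$ in which every neuron has a nonzero first weight.

Changing one coordinate at a time writes $(\nu^+-\nu^-)/2$ as a sum of $n-1$ products of the form in Lemma 2. The product for coordinate $i$ has $I=\{1,i\}$, $\omega_1=0$ and $\omega_i=3\beta$. For it we use the vectors

$$w_{u,v}=\frac{e_i-(v/u)e_1}{\beta},\qquad1\le u\le p,\quad|v|\le p .$$

There are at most $n$ of them, and every weight vector of $G$ is orthogonal to one of them. Condition (a) holds for large $n$ because

$$T\sum_{u,v}|w_{u,v}|\le\frac{CTp^2\log n}{\sqrt n}\le\frac C{\log n}.$$

Condition (b) holds because $|w_{u,v}\cdot\xi|\ge(2\beta-p\beta_1)/\beta\ge1$ on the relevant set. Summing over $i$ gives

$$\Big|\int_{\frac12B}G\,d(\nu^+-\nu^-)\Big|\le Cn^4\exp(-\tfrac14\log^2n).\tag{5}$$

(i) Suppose that $|F-f_*|\le\varepsilon\le1/2$ on $B$. Then $|F|\le1$, and on $\frac12B$ the function $G$ is within $\varepsilon$ of $g(x)=\sum_{i\ge2}|x_i|/(2\sqrt n)$. From the identity $|t|=\frac1\pi\int(1-\cos\xi t)\xi^{-2}d\xi$ and (2) we get

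$$\kappa:=-\int|t|\varphi(t)\cos3t\,dt=\frac1\pi\int\frac{\hat\varphi(\xi-3)}{\xi^2}\,d\xi>0 .$$

Therefore

$$\int g\,d(\nu^--\nu^+)=\frac{(n-1)\kappa}{\beta\sqrt n}=\kappa\sqrt{c_0/2}-o(1).$$

Since $0\le g(x)\le|x|$, the part of this integral outside $\frac12B$ is $o(1)$, by Lemma 1 and the Cauchy-Schwarz inequality. Comparison with (5) gives $2\varepsilon\ge\kappa\sqrt{c_0/2}-o(1)$.

(ii) Let $S(x)=\frac1{n-1}\sum_{i\ge2}\cos3\beta x_i$, and define

$$X_\pm=\{x\in B:\ |x_1|\ge1/4,\ |S(x)|\ge1/4,\ \pm x_1S(x)>0\}.$$

Patterns of opposite classes differ by at least $1/2$ in $x_1$ or in $S$. The Lipschitz constant of $S$ is at most $3\beta/\sqrt{n-1}\le C$, so the class distance is at least a constant.

Under $\nu^\pm$ we have $|x|\le1/8$ and $\pm S(x)\ge1/4$, except with probability $Cn\exp(-\frac12\log^2n)$. For such $x$, the point $x+e_1/2$ lies in $X_\pm$ and the point $x-e_1/2$ lies in $X_\mp$. If $F$ has margin $\gamma$ and $\sup_B|F|=1$, then $\pm G(x)\ge\gamma$ at these points. The bound on $\gamma$ follows from (5). QED.

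## 3. Bounds of the right order for the number of bits

The networks constructed in this section have continuous functions $g_l$. On a bounded interval, such a function is a uniform limit of linear combinations of shifted threshold functions, and also of shifted rectified linear functions. Either type of unit can therefore be used, with the same input weights and real thresholds.

The plan is to round each input at random, with a small *relative* error, using probabilities that are short sums of sinusoids. For $0<\delta\le1$ and integers $j$, put

$$h(t)=\sqrt{t^2+1/n},\qquad z_j=\frac{\sinh j\delta}{\sqrt n},\qquad\ell_j=z_{j+1}-z_j .$$

Let $J\le C\delta^{-1}\log n$ be the least integer with $z_J\ge1$. The derivative of $\sinh(u)/\sqrt n$ is $h(\sinh(u)/\sqrt n)$, and it changes by a factor of at most $e^\delta$ in one step. So adjacent gaps are comparable, and

$$c\,\delta h(t)\le\ell_{j-1},\ell_j\le C\delta h(t)\qquad\text{for }t\in[z_{j-1},z_{j+1}].\tag{6}$$

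On this interval we also have $|t|\le C|z_j|$ if $j\ne0$.

Call functions $\rho_{-J},\dots,\rho_J$ a *rounding rule* if, for $|t|\le1$,

$$\rho_j(t)\ge0,\qquad\sum_j\rho_j(t)=1,\qquad\sum_j\rho_j(t)(t-z_j)^2\le C\delta^2h(t)^2.\tag{7}$$

Extend a 1-Lipschitz function $f$ from $B$ to $\mathbf R^n$ by composing it with the nearest point projection, and put

$$F(x)=\sum_{j_1,\dots,j_n}f(z_{j_1},\dots,z_{j_n})\prod_{i=1}^n\rho_{j_i}(x_i).\tag{8}$$

This is the mean of $f$ at the randomly rounded point. Since $\sum_ih(x_i)^2\le2$ on $B$, condition (7) and the Cauchy-Schwarz inequality give

$$|F-f|\le C\delta\quad\text{on }B.\tag{9}$$

**Proposition 4**

*For $1/n\le\varepsilon\le1$ there is a set $A\subset\mathbf R$ with $|A|\le C\varepsilon^{-7}\log^4n$ such that every 1-Lipschitz function on $B$ is approximated within $\varepsilon$ by a network whose input weights all lie in $A$.*

**Proof**

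Take $\delta=c\varepsilon$ and $\eta=\delta^2/J$. Let $H_j$ be the piecewise linear hat function which equals 1 at $z_j$ and vanishes outside $(z_{j-1},z_{j+1})$. On $[-1,1]$ we have $\sum_{|j|\le J}H_j=1$, and by (6),

$$E(t):=\sum_jH_j(t)(t-z_j)^2\le C\delta^2h(t)^2 .$$

We first replace each hat by a short sum of sinusoids, using the sampling method of Maurey (see [Barron, 1993]). We have

$$|\hat H_j(\omega)|\le C\min\{\ell_j,\,1/(\ell_j\omega^2)\},\qquad \ell_j\ge\delta/\sqrt n .$$

Thus $\|\hat H_j\|_1\le C$, and cutting off the Fourier inversion integral at $\Omega=C\sqrt n/(\delta\eta)$ changes $H_j$ by at most $\eta/2$. The truncated integral has the form $M\,\mathbf E\cos(\omega t+\vartheta)$, where $M\le C$ and $(\omega,\vartheta)$ is random with $|\omega|\le\Omega$.

Replace this expectation by the mean of $R$ independent samples. Both functions are $C\Omega$-Lipschitz. Apply Hoeffding's inequality on a grid of $C\Omega/\eta$ points in $[-1,1]$. With $R=\lceil C\eta^{-2}\log n\rceil$, some sample has error at most $\eta/2$ on the whole interval. After adding the constant $\eta$, we obtain a real exponential sum $u_j$ with at most $2R+1$ frequencies such that

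$$H_j\le u_j\le H_j+2\eta\quad\text{on }[-1,1].$$

A small input must only rarely be rounded to a large value. To ensure this, define for $0<|j|\le J$

$$v_j(t)=\sin^2\frac{\pi t}{2z_j},\qquad\rho_j=\frac{u_jv_j}{1+4\delta^2},\qquad\text{and put}\quad\rho_0=1-\sum_{j\ne0}\rho_j .$$

Since $\sum_{j\ne0}u_j\le1+4J\eta=1+4\delta^2$, all the $\rho_j$ are nonnegative on $[-1,1]$.

We check the last condition in (7). We have $v_j(t)(t-z_j)^2\le2t^2+2z_j^2v_j(t)\le7t^2$, and so

$$\sum_{j\ne0}\rho_j(t)(t-z_j)^2\le E(t)+28\delta^2t^2 .$$

For the remaining term, $u_j\ge H_j$ gives

$$\rho_0\le4\delta^2+H_0+\sum_{j\ne0}H_j(1-v_j).$$

Here $1-v_j(t)\le(\pi/2)^2(t-z_j)^2/z_j^2$, and $|t|\le C|z_j|$ on the support of $H_j$. Hence $\rho_0(t)t^2\le4\delta^2t^2+CE(t)$. This proves (7).

Let $A$ be the set of all frequencies occurring in the $\rho_j$. Multiplication by $v_j$ at most triples the number of frequencies, so

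$$|A|\le6J(2R+1)\le C\varepsilon^{-7}\log^4n .$$

The set $A$ does not depend on $f$. The function (8) is a finite sum of terms $\operatorname{Re}(c_ae^{ia\cdot x})$ with $a\in A^n$, so it is a network of the required kind. By (9), its error is at most $\varepsilon$. QED.

The first part of the next proposition is the classical Jackson estimate. The second part shows that the exponent $1/4$ in Proposition 3(i) is exact for $f_*$.

**Proposition 5**

*For $p\ge2$, networks of range $p$ approximate every 1-Lipschitz function on $B$ within $C\sqrt n/p$. They approximate $f_*$ within $C\sqrt n/p^2$.*

**Proof**

Extend $f$ as above and apply $t\mapsto\arcsin(\sin t)$ to each input. The result is 1-Lipschitz and $2\pi$-periodic, and it equals $f$ on $B$. Convolve it in every variable with a Jackson kernel, which is a trigonometric probability density of degree at most $p$ on $[-\pi,\pi]$ with second moment at most $C/p^2$. This gives a trigonometric polynomial with frequencies in $\{-p,\dots,p\}^n$, and its error is at most $C\sqrt n/p$.

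There are at least $p^2/2$ coprime pairs $(u,v)$ in $\{1,\dots,p\}^2$. By the Vandermonde determinant, the powers $(ux_1+vx_i)^j$ span all polynomials in $x_1,x_i$ of degree less than $p^2/2$. By Jackson's theorem, some polynomial $P$ of degree less than $p^2/2-1$ is within $C/p^2$ of $|t|$ on $[-1,1]$. The network $n^{-1/2}\sum_{i\ge2}x_1P(x_i)$ has the stated error. QED.

We can now count bits. A weight chosen among $q$ values costs $\log_2q$ bits, and the table of values is not charged. Consider the least cost at which networks approximate every 1-Lipschitz function on $B$ within $\varepsilon$. Denote it by $b_{\rm int}$ for integers in a range $[-p,p]$, by $b_{\rm tab}$ for one freely chosen table common to all networks, and by $b_{\rm own}$ when each neuron may have its own table.

**Proposition 6 (main result)**

*There are absolute constants $n_0$ and $\varepsilon_0>0$ such that, for $n\ge n_0$ and $1/n\le\varepsilon\le\varepsilon_0$,*

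$$\log_2\min\Big\{n^{1/100},\frac{c\log n}\varepsilon\Big\}\le b_{\rm own}\le b_{\rm tab}\le4\log_2\log n+7\log_2\frac1\varepsilon+C,$$

$$\tfrac14\log_2n-3\log_2\log n\le b_{\rm int}\le\tfrac12\log_2n+\log_2\frac1\varepsilon+C .$$

*In particular, uniformly in this range, $b_{\rm own}$ and $b_{\rm tab}$ are $\Theta(\log\log n+\log(1/\varepsilon))$, and $b_{\rm int}=\Theta(\log n)$.*

**Proof**

Choose $\varepsilon_0$ smaller than $\varepsilon_1$ and smaller than one quarter of the constant in Proposition 2. If $q\le n^{1/100}$ values per neuron suffice, that proposition forces $q\ge c(\log n)/\varepsilon$. The other bounds follow from Propositions 3, 4 and 5. For the last assertion, note that $(\log n)/\varepsilon\le n^2$, so that $n^{1/100}\ge((\log n)/\varepsilon)^{1/200}$. QED.

Finally, we return to the bare existence question of [Draghici, 1997]. If an arbitrarily small margin is accepted, a much smaller integer range is enough.

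**Proposition 7**

*Every problem in $B$ with class distance $d$ is solved by one hidden layer of threshold units with real thresholds, output weights $\pm1$, and integer input weights of range $p\le C(\log n)/d$.*

**Proof**

Take $\delta=cd$. We use inverse distance weights of the kind introduced in [Shepard, 1968]. With all indices between $-J$ and $J$, put

$$P_j(t)=\ell_j\prod_{l\ne j}(t-z_l)^4,\qquad\rho_j=P_j\Big/\sum_lP_l .$$

The denominator is positive everywhere. Condition (7) is clear when $t$ is a node. Otherwise $\rho_j(t)$ is proportional to $\ell_j(t-z_j)^{-4}$. Let $z_m$ be a node nearest to $t$, and put $s=\delta h(t)$. By (6), we have $|t-z_m|\le Cs$ and $\ell_m(t-z_m)^{-4}\ge cs^{-3}$. We claim that

$$\sum_{j\ne m}\ell_j(t-z_j)^{-2}\le C/s .$$

The nodes $z_{m\pm1}$ are at distance at least $cs$ from $t$ and contribute at most $C/s$. Every other term is at most $C\int(t-u)^{-2}du$, taken over the gap adjacent to $z_j$ on the side facing $t$. These gaps are disjoint and lie in $|u-t|\ge cs$, which proves the claim. It follows that $\sum_j\rho_j(t)(t-z_j)^2\le Cs^2$, so (7) holds.

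Apply (8) and (9) to the function (1). We obtain a rational function with the correct sign on both classes. Clearing its positive denominator, as in [Beigel, 1995], gives a polynomial with the same signs and degree at most $8J$ in each variable.

Let $p=4J$. For $0\le k\le2p$, choose numbers $c_k(u)$, $u=-p,\dots,p$, such that $\sum_uc_k(u)u^j$ is 1 for $j=k$ and 0 for $0\le j<k$. This is a solvable Vandermonde system. By the multinomial formula,

$$\sum_{a\in\{-p,\dots,p\}^n}\Big(\prod_ic_{k_i}(a_i)\Big)(a\cdot x)^{k_1+\dots+k_n}$$

is a nonzero multiple of $\prod_ix_i^{k_i}$. Indeed, any other monomial of the same total degree has some exponent below the corresponding $k_i$, so its coefficient vanishes. Our polynomial is therefore a network of range $p$.

It is bounded away from zero on the compact classes. We may thus replace its functions $g_l$ by sufficiently close step functions with rational values. Clearing denominators and repeating units makes all output weights $\pm1$. QED.

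## 4. Discussion

The depth separations of [Eldan, 2016] and [Safran, 2024] show that one hidden layer may need exponential width. Propositions 2 and 3 show that, at limited precision, no width is enough. The target is 1-Lipschitz, the radius and the error can be constants, and the output weights are unrestricted. The function $f_*$ is also very simple. With $u=\sum_{i\ge2}|x_i|/\sqrt n$ it equals $((x_1+u)^2-(x_1-u)^2)/4$. Two hidden layers with suitable activations therefore compute it exactly, with $n+2$ neurons and weights $0,\pm1$.

The closest earlier negative results are the planar example of [Yayla, 2021], for weights $\pm1$, and the fixed dimension bounds of [Maiorov, 1999]. The latter give an error that tends to zero as the table grows. We know of no earlier bound showing that the word length must grow with the dimension at fixed accuracy on the ball.

Several ingredients of the proofs are older. Removing ridge functions by directional differences is classical (see [Pinkus, 2015]), and changing one coordinate at a time is Lindeberg's method. That many small coordinates can obstruct smooth uniform approximation on a Hilbert ball goes back to [Nemirovskii, 1973].

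The lower bounds have two further consequences.

- **Mean error.** The networks with continuous $g_l$ in either of our two classes form a linear subspace of $C(B)$. By the Hahn-Banach theorem, some signed measure $\mu$ of total variation 1 annihilates this subspace and integrates the target to its distance from it. The same lower bounds therefore hold, for these networks, for the mean absolute error under the distribution $|\mu|$.
- **Size.** A threshold network with integer output weights and margin $\gamma$ has total absolute output weight at least $1/\gamma$. In the all-integer model of [Draghici, 1997], the problem of Proposition 3(ii) thus needs superpolynomially many units in a single hidden layer whenever $p\le n^{1/4}/\log^3n$.

The results are asymptotic, and the constants have not been optimized. The general constructions of Section 3 may be exponentially wide and use real thresholds. The leading constants in Proposition 6 remain open. We also do not know whether a standard floating point format attains the order of $b_{\rm tab}$, or whether the factor $\log n$ in Proposition 7 is needed when no margin is required.

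## 5. Conclusions

For uniform approximation of Lipschitz functions on the unit ball, an extra layer compensates for limited precision in a way that extra neurons cannot. At a fixed small error, two hidden layers need a constant number of bits per weight. One hidden layer needs $\Theta(\log\log n)$ bits with the best table of values, and $\Theta(\log n)$ bits with integers, however wide it is.

## 6. Bibliography

[Barron, 1993] - Barron A.R., Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Information Theory, 39, 930-945, 1993

[Beigel, 1995] - Beigel R., Reingold N., Spielman D., PP is closed under intersection, J. Comput. System Sci., 50, 191-202, 1995

[Ding, 2019] - Ding Y., Liu J., Xiong J., Shi Y., On the universal approximability and complexity bounds of quantized ReLU neural networks, ICLR 2019

[Draghici, 1997] - Draghici S., Sethi I.K., On the possibilities of the limited precision weights neural networks in classification problems, IWANN'97, Springer, 753-762, 1997

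[Draghici, 2002] - Draghici S., On the capabilities of neural networks using limited precision weights, Neural Networks, 15, 395-414, 2002

[Eldan, 2016] - Eldan R., Shamir O., The power of depth for feedforward neural networks, COLT 2016

[Gonon, 2022] - Gonon A., Brisebarre N., Gribonval R., Riccietti E., Approximation speed of quantized vs. unquantized ReLU neural networks and beyond, arXiv:2205.11874

[Güntürk, 2021] - Güntürk C.S., Li W., Approximation of functions with one-bit neural networks, arXiv:2112.09181

[Hsu, 2021] - Hsu D., Sanford C., Servedio R., Vlatakis-Gkaragkounis E.V., On the approximation power of two-layer networks of random ReLUs, COLT 2021

[Lin, 1993] - Lin V.Ya., Pinkus A., Fundamentality of ridge functions, J. Approx. Theory, 75, 295-311, 1993

[Maiorov, 1999] - Maiorov V.E., On best approximation by ridge functions, J. Approx. Theory, 99, 68-94, 1999

[Nemirovskii, 1973] - Nemirovskii A.S., Semenov S.M., On polynomial approximation of functions on Hilbert space, Math. USSR-Sbornik, 21, 255-277, 1973

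[Ou, 2024] - Ou W., Schenkel P., Bölcskei H., Three quantization regimes for ReLU networks, arXiv:2405.01952

[Pinkus, 2015] - Pinkus A., Ridge Functions, Cambridge University Press, 2015

[Safran, 2024] - Safran I., Reichman D., Valiant P., Depth separations in neural networks: separating the dimension from the accuracy, arXiv:2402.07248

[Shepard, 1968] - Shepard D., A two-dimensional interpolation function for irregularly-spaced data, Proc. 23rd ACM National Conference, 517-524, 1968

[Soltanalian, 2026] - Soltanalian M., When can depth replace precision? A resource theory of quantized neural computation, arXiv:2607.23390

[Yayla, 2021] - Yayla M., Günzel M., Ramosaj B., Chen J.-J., Universal approximation theorems of fully connected binarized neural networks, arXiv:2102.02631
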